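\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{property}{Property}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mathcal A}
\newcommand{\Ball}{\mathcal B_2^d}
\newcommand{\Reg}{\mathcal R_{[T]}}
\newcommand{\sP}{\mathsf P}
\newcommand{\sJ}{\mathsf J}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\conv}{conv}
\title{The Minimax Regret of Protected Linear Bandits\\ on Every Sequence of Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
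\maketitle

\begin{abstract}
In a protected linear bandit, the learner takes noisy linear measurements of a target vector and of several protected vectors, and is paid only for the part of the target orthogonal to the protected ones. Parulekar et al.\ introduced the model, proved $\tilde O(\sqrt T)$ regret on the unit ball, and exhibited finite action sets that force $\Omega(T^{3/4})$ regret. We determine the minimax regret for \emph{every} sequence of compact action sets, up to a factor polynomial in the dimension, the number of protected vectors, the condition number and $\log T$. The answer is an explicit geometric quantity $\Phi$. It is attained by an algorithm that sees the sets one at a time, runs in polynomial time given a linear optimization oracle, and is told only one number $B\approx\Phi$ about the future. For arbitrary $B\ge1$ its regret is $\tilde O(B+\min\{\Phi^2/B,\sqrt{T\Phi}\})$, and this trade-off is optimal for $B\ge\sqrt T$. As a consequence, in dimension at least three, a single protected vector makes each sequence of action sets as hard as any Lipschitz dependence of the reward vector on the measured vectors can make it.
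\end{abstract}

\section{INTRODUCTION}

Consider a clinic that wants to move one biological marker while leaving several others undisturbed. Each week it prescribes a therapy and orders one test. The therapies on offer change with supply, with regulation and with the patient. Some weeks offer a therapy that is slightly worse than the best one but reveals a great deal about side effects. Other weeks present an important choice among therapies that reveal nothing new. The clinic must decide how much to pay for information before it knows whether that information will be needed.

Parulekar, Basu, Gopalan, Shanmugam and Shakkottai \cite{PBGSS} proposed the \emph{protected linear bandit} as a model of treatment with side effects. A therapy is a vector $a$ in a set $\A_t\subset\mathbb R^d$, and test $i$ returns $\ip{a}{\theta_i}$ plus noise. The reward is $\ip{a}{\theta_\perp}$, where $\theta_\perp$ is the component of $\theta_0$ orthogonal to $\theta_1,\dots,\theta_L$. This reward is never observed, and it is nonlinear in the unknown vectors.

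Their results show that the action sets matter a great deal. Optimism has regret $\tilde O(\sqrt T)$ if every $\A_t$ is the unit ball. It can have linear regret on two actions. On certain finite, time-varying sets, every algorithm has regret $\Omega(T^{3/4})$. They give no upper bound away from the ball. This leaves two questions: which property of the action sets determines the regret, and what should replace optimism? We answer both.

\subsection{Contributions}
\begin{itemize}
\item[1.] \textbf{Minimax Regret:} We associate a number $\Phi$ with any sequence of action sets. It compares the regret needed to rule out an error in the parameters with the regret that the error can cause. The minimax regret equals $\Phi$ up to logarithmic factors (Theorem \ref{thm:main}), for every dimension of the protected space from $1$ to $d-1$.

\item[2.] \textbf{Algorithm and Regret Upper Bounds:} Algorithm \ref{alg} has regret $\tilde O(B+\min\{\Phi^2/B,\sqrt{T\Phi}\})$, even if the sets are chosen adaptively (Theorem \ref{thm:upper}). With $B\approx\Phi$ it matches a learner who knows all the sets in advance. With $B=\sqrt T$ it has regret $\tilde O(\sqrt T)$ whenever any learner can, and regret $T^{1-\Omega(1)}$ whenever any learner can.

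\item[3.] \textbf{Regret Lower Bounds:} Every learner has worst-case regret at least $\Phi/170$ (Theorem \ref{thm:lower}). A learner who cannot see future sets can improve neither branch of the trade-off above (Theorem \ref{thm:frontier}).

\item[4.] \textbf{Consequences:} One protected vector is the worst case among all Lipschitz reward maps (Corollary \ref{cor:complete}). If the protected space has codimension at least two, then every fixed finite spanning set has rate $T^{2/3}$, and the $\ell_p$ ball with $p\ge2$ has rate $T^{(2p-2)/(3p-2)}$. The $T^{3/4}$ bound of \cite{PBGSS} is tight on their sets (Section \ref{sec:examples}).
\end{itemize}

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\Ball$ for its unit ball, $e_k$ for the standard basis, and $\|x\|_V^2=x^\top Vx$. The $s$th largest singular value is $\sigma_s$. The notation $\tilde O$ hides factors polynomial in $d$, $L$, the condition number $\kappa$ defined below, and $\log(T/\delta)$, where $\delta$ is the failure probability. It hides nothing that depends on the action sets.

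\section{RELATED WORK}

The closest work is \cite{PBGSS}. Earlier, Kang and Tay \cite{KT} studied rewards projected onto a \emph{known} subspace and obtained $\tilde O(T^{2/3})$ regret on a fixed compact set.

Learning without seeing the reward is the subject of partial monitoring. Finite games have rate $0$, $\sqrt T$, $T^{2/3}$ or $T$ \cite{BFPRS}, and infinite games can have other rates \cite{Lat}. Kirschner, Lattimore and Krause \cite{KLK20,KLK23} classify finite linear games and obtain $\tilde O(\sqrt T)$ regret on curved sets. A separation between $\ell_2$ and $\ell_p$ balls under restricted feedback appears in \cite{BCL}.

For changing contexts, the guarantees of \cite{KLK20} require either that each context be observable by itself or that the contexts have a known distribution. That paper poses adaptation to an arbitrary sequence as a direction for future work. The benefit of exploring in one context for use in another is studied further in \cite{HLQ}, again with a known distribution.

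The decision-estimation coefficient \cite{FKQR,FGH} gives general upper and lower bounds for a decision problem that is repeated unchanged. Its contextual versions, including the recent work \cite{BQJZ}, charge each round for the hardest context. Here such a bound can be linear in $T$ as soon as one set fails to span $\mathbb R^d$.

Several of our tools are borrowed. Confidence ellipsoids, the elliptical potential and infrequent updates come from \cite{APS}. Trading regret against information at a set exchange rate is the principle of \cite{FKQR}. Our notion of price is a finite-time relative of the program of Graves and Lai \cite{GL}, and $\Phi$ is in the spirit of the modulus of continuity of Donoho and Liu \cite{DL}.

\section{MODEL}

The unknown instance is a tuple $\theta=(\theta_0,\dots,\theta_L)$ of vectors in $\Ball$. The columns of $\Theta=[\theta_1\cdots\theta_L]$ span the protected space. The \emph{reward vector} $\theta_\perp$ is the projection of $\theta_0$ onto the orthogonal complement of that space.

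In round $t$ the learner is shown a nonempty compact set $\A_t\subseteq\Ball$. It picks $A_t\in\A_t$ and $I_t\in\{0,\dots,L\}$, and observes $X_t=\ip{A_t}{\theta_{I_t}}+\xi_t$.

\textbf{Regret:} For $v\in\mathbb R^d$, put
\[
h_t(v)=\max_{a\in\A_t}\ip av,\qquad \Delta_t(a,v)=h_t(v)-\ip av,\qquad \Reg=\sum_{t\le T}\Delta_t(A_t,\theta_\perp).
\]

\textbf{Assumptions:} Nothing further is assumed about the action sets.

\begin{assumption}\label{as:class}
The matrix $\Theta$ has known rank $s$, with $1\le s\le\min\{L,d-1\}$, and $\|\theta_0\|\le\kappa\,\sigma_s(\Theta)$ for some $\kappa\ge1$. We write $\mathcal H$ for the class of these instances.
\end{assumption}

An instance with eigenvalue parameter $\lambda_{\min}$ in the sense of \cite{PBGSS} satisfies this with $\kappa=\max\{1,\lambda_{\min}^{-1/2}\}$. We bound the ratio $\|\theta_0\|/\sigma_s(\Theta)$, so $\mathcal H$ is closed under shrinking all the vectors together. The lower bound uses this property. The algorithm does not need to know $\kappa$.

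\begin{assumption}
Given the past and $(\A_t,A_t,I_t)$, the noise $\xi_t$ is zero-mean and $1$-subgaussian. In the definition of minimax regret and in all lower bounds, it is standard Gaussian.
\end{assumption}

The \emph{minimax regret} of a sequence $\A_1,\dots,\A_T$ is
$\mathfrak R^*=\inf_\pi\sup_{\theta\in\mathcal H}\E\,\Reg$,
where the policy $\pi$ may depend on the whole sequence.

\subsection{The Complexity of a Sequence}

Think of $v$ as the reward vector and of $z$ as an error in one of the $\theta_i$. The \emph{price} of $z$ is the least regret at which one unit of information about it can be collected by time $t$:
\[
\sP_t(v,z)=\inf\Big\{\sum_{r\le t}\Delta_r(a_r,v):\ a_r\in\A_r,\ \sum_{r\le t}\ip{a_r}{z}^2\ge1\Big\},\qquad\inf\emptyset=\infty.
\]
The \emph{stake} at radius $\eta$ measures the regret caused by knowing $v$ only to within $\eta$:
\[
\sJ_t(v,\eta)=\max_{\|y\|\le\eta}\sum_{r\le t}j_r(v,y),\qquad j_r(v,y)=h_r(v+y)+h_r(v-y)-2h_r(v).
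\]
The \emph{leak} describes how far the error $z$ can move the reward vector:
\[
q(v,z)=\begin{cases}|\ip vz|/\|v\|&\text{if $s=d-1$ and $\|z\|<\|v\|$},\\ \|z\|&\text{otherwise.}\end{cases}
\]
The first case arises because only the normal component of an error tilts a hyperplane. Finally, set
\begin{equation}\label{eq:Phi}
\Phi=\max_{t\le T}\ \sup_{v,z\in\Ball}\ \min\big\{\sP_t(v,z),\ \sJ_t(v,q(v,z))\big\}\ \in[0,2T].
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every sequence of action sets,
\[
\frac{\Phi}{170}\ \le\ \mathfrak R^*\ \le\ C\kappa L^2d^3\log^2(2LT)\,(1+\Phi).
\]
\end{theorem}

This follows from Theorems \ref{thm:upper} and \ref{thm:lower}. The formula \eqref{eq:Phi} involves no probabilities and no projections. It is the same for all $L$, all $\kappa$ and all $s\le d-2$.

\subsection{Differences from Related Models}

\textbf{Linear Bandits:} Without protection, an error $z$ moves the reward vector by $z$ itself. An error orthogonal to all actions is then harmless. With protection, the direction $y$ in the stake is unrelated to the direction $z$ in the price. The projection can turn an error that is hard to measure into one that is expensive to ignore.

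\textbf{Linear Partial Monitoring:} One can treat $(\theta,\theta_\perp)$ as the parameter of a linear game. The set of valid parameters is then nonconvex, whereas \cite{KLK20,KLK23} treat convex sets. If the relation between $\theta$ and $\theta_\perp$ is dropped, the game is not globally observable \cite{PBGSS}.

\section{PRICED EXPLORATION}

For each $i\in\{0,\dots,L\}$ we keep a design matrix and a ridge estimate,
\[
V_{i,t}=I+\sum_{r<t:\,I_r=i}A_rA_r^\top,\qquad \hat\theta_{i,t}=V_{i,t}^{-1}\sum_{r<t:\,I_r=i}A_rX_r.
\]
The \emph{plug-in estimate} of $\theta_\perp$ is computed in two steps. First remove from $\hat\theta_0$ its projection onto the top $s$ left singular vectors of $\hat\Theta=[\hat\theta_1\cdots\hat\theta_L]$. Then project the result onto $\Ball$. We also track
\[
\lambda_t=\min_i\lambda_{\min}(V_{i,t}),\qquad w_t=\sum_{k\le d}\big(h_t(e_k)+h_t(-e_k)\big),\qquad W_t=\sum_{r\le t}w_r .
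\]
Here $w_t$ is a computable substitute for the diameter, since $\diam\A_t\le w_t\le2d$.

\begin{algorithm}[ht]
\caption{Priced Exploration}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} rank $s$, horizon $T$, budget $B\ge1$
\FOR{$t=1,\dots,T$}
\IF{$t=1$, or $\prod_i\det V_{i,t}$ has more than doubled since the last refresh}
\STATE Refresh: let $\hat v_t$ be the plug-in estimate
\ELSE
\STATE $\hat v_t\gets\hat v_{t-1}$
\ENDIF
\STATE Receive $\A_t$ and set $B_t\gets B+W_t/\lambda_t$
\STATE Let $\mathcal C_t$ contain a maximizer of $\ip{\cdot}{c}$ over $\A_t$ for $c=\hat v_t$ and for each
\[c=\hat v_t\pm2^{1-m}B_tV_{i,t}^{-1/2}e_k,\qquad 0\le i\le L,\quad 1\le k\le d,\quad 0\le m\le\lceil\log_2T\rceil\]
\STATE Play $(A_t,I_t)$ maximizing $\ip a{\hat v_t}+B_t\|a\|^2_{V_{i,t}^{-1}}$ over $a\in\mathcal C_t$ and $0\le i\le L$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm buys information whenever it costs less than about $B_t$ per unit, whether or not it helps with the current decision. The list $\mathcal C_t$ avoids maximizing a convex function over $\A_t$. A round takes $O(dL\log 2T)$ linear optimizations and standard matrix computations. We call the rounds from one refresh up to the next an \emph{epoch}.

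\section{REGRET UPPER BOUND FOR ARBITRARY ACTION SETS}

Fix $\delta\in(0,1)$ and define the following quantities, each of which is $\tilde O(1)$:
\begin{gather*}
\sqrt\beta=1+\sqrt{d\log(1+T)+2\log\tfrac{L+1}{\delta}},\qquad K=648\kappa^2(L+1)\beta,\\
N=3(L+1)d\log(2T),\qquad M=3d\sqrt{dN}.
\end{gather*}

\begin{theorem}\label{thm:upper}
Let the action sets be chosen in any way, possibly depending on $\theta$ and on the past. With probability at least $1-\delta$, Algorithm \ref{alg} satisfies
\[
\Reg\le3NB+2NM\Phi+\min\Big\{\frac{6dKN^2\Phi^2}{B},\ 3\sqrt{dKMT\Phi}\Big\},
\]
where $\Phi$ is evaluated on the realized sequence. In particular, $\Reg=\tilde O\big(B+\min\{\Phi^2/B,\sqrt{T\Phi}\}\big)$.
\end{theorem}

The proof is in Appendix \ref{app:upper}.

\subsection{Key Difficulties}

An informative action may never be offered again, so the learner cannot wait until it needs the information. It also cannot repeat a measurement to raise its confidence. Finally, the cost of exploring is judged with $\hat v_t$. Errors in $\hat v_t$ can therefore discourage the exploration that would correct them.

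\subsection{Proof idea}

An action that the algorithm passes over must have been either uninformative or expensive. Summing this observation over time shows that every error that survives in the estimates has a high price. By \eqref{eq:Phi}, an error of high price has a low stake, and the stake bounds the regret caused by estimation error during one epoch.

The price obtained in this way may still be below $\Phi$. To raise it we shrink $v$ and $z$ by a common factor $\rho$. Regret scales by $\rho$ and information by $\rho^2$, so the bound on the price grows by $1/\rho$. This step produces the term $\Phi^2/B$. It also makes the effect of earlier errors enter only through a square root, which closes the argument.

The surcharge $W_t/\lambda_t$ is always $\tilde O(\Phi)$. It keeps $\lambda_t$ growing even when $B$ is far too small, and this produces the term $\sqrt{T\Phi}$.

\subsection{Remarks}

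The proof uses the form of $\theta_\perp$ only through one perturbation bound, Lemma \ref{lem:pert}. This has the following consequence.

\begin{corollary}[One protected vector is the worst case]\label{cor:complete}
Let $d\ge3$ and $\kappa\ge1$. Let $f:\mathbb R^{d\times(L+1)}\to\Ball$ be any known map that is $\kappa$-Lipschitz in the Frobenius norm. Consider the game with the same feedback, arbitrary $\theta_i\in\Ball$, and reward $\ip a{f(\theta)}$. On every sequence of action sets its minimax regret is $\tilde O(1+\mathfrak R_1^*)$, where $\mathfrak R_1^*$ is the minimax regret of the protected bandit with one protected vector and condition number $1$.
\end{corollary}
\begin{proof}
Use $f(\hat\theta)$ as the plug-in estimate. The conclusion of Lemma \ref{lem:pert} holds with $q(v,z)=\|z\|$, by taking the index with the largest error. Hence Theorem \ref{thm:upper} holds with the $\Phi$ belonging to $s=1$. Take $B=1+\Phi$ and $\delta=1/(2T)$, and use $\Phi\le170\,\mathfrak R_1^*$.
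\end{proof}

\begin{remark}[Which sequences are learnable]\label{rem:learn}
Let
\[
G_t=\min_{\|z\|=1}\sum_{r\le t}\max_{a\in\A_r}\ip az^2,\qquad S=\max_{t\le T}\frac{W_t}{\sqrt{1+G_t}}.
\]
Lemma \ref{lem:surcharge} and Theorem \ref{thm:lower} give $\mathfrak R^*\ge S/(170d)$. That lemma, \eqref{eq:reg} and \eqref{eq:E2} give regret $\tilde O(1+\sqrt{TS})$ for $B=1$. So regret $T^{1-\Omega(1)}$ is possible exactly when $S\le T^{1-\Omega(1)}$. Informally, every direction must become measurable before most of the real choices are made.
\end{remark}

\begin{remark}[Comparison with Protected LinUCB]
On the unit ball $\Phi=O(\sqrt T)$, so we recover the rate in $T$ of \cite{PBGSS}. Their dependence on $d$ and $L$ is better there. We do not claim that our polynomial factors are sharp.
\end{remark}

\subsection{Where Optimism Fails}

The mechanism behind the two-action example of \cite{PBGSS} is present on every convex body around the origin except the ball. For a fixed set with support function $h$, call $(\theta,\theta',a)$ a \emph{trap} if:
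\begin{itemize}
\item[(i)] $\theta,\theta'\in\mathcal H$ and $\ip a{\theta_i}=\ip a{\theta'_i}$ for all $i$;
\item[(ii)] $a$ is the unique optimal action for $\theta'$ and is not optimal for $\theta$;
\item[(iii)] $h(\theta'_\perp)>h(\theta_\perp)$.
\end{itemize}
If the truth is $\theta$, an optimist whose candidates are $\theta$ and $\theta'$ plays $a$ forever and never tells them apart. This notion concerns the principle of optimism and makes no reference to particular confidence ellipsoids.

\begin{proposition}
A convex action set with the origin in its interior has no trap if and only if it is a Euclidean ball centered at the origin.
\end{proposition}
\begin{proof}
On a ball, (ii) makes $a$ parallel to $\theta'_\perp$. It is then orthogonal to $\theta'_1,\dots,\theta'_L$, and by (i) to $\theta_1,\dots,\theta_L$. So $h(\theta_\perp)\ge\ip a{\theta_0}=\ip a{\theta'_0}=h(\theta'_\perp)$, contradicting (iii).

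On any other body, the locally Lipschitz function $h(v)/\|v\|$ is not constant on $\mathbb R^d\setminus\{0\}$. So $h$ is differentiable at some $v\ne0$ where $a=\nabla h(v)$ is not parallel to $v$. This $a$ is the unique maximizer for $v$. In both instances take orthonormal $\theta_1,\dots,\theta_s\perp v$ with $\ip a{\theta_1}\neq0$, and let the other protected vectors be zero. Choose $\tau>0$ with $h(-\tau v)<h(v)$. Put $\theta_0'=v$ and $\theta_0=-\tau v+x\theta_1$, with $x$ determined by (i). The action $a$ has negative reward under $\theta$, so it is not optimal. Shrinking both targets by a common factor puts the instances in $\mathcal H$.
\end{proof}

\section{REGRET LOWER BOUNDS}

\begin{theorem}\label{thm:lower}
For every sequence of action sets, $\mathfrak R^*\ge\Phi/170$.
\end{theorem}
\begin{proof}[Proof sketch]
Take $z$ of high price and a displacement $y$ of high stake. We build instances that differ only by multiples of $z$, and whose reward vectors are positive multiples of $v\pm y$. If $z$ has a large component along $v$, we tilt one protected vector by $z$. Otherwise we place the protected space at $45^\circ$ to $z$, so that it deflects a change of $\theta_0$ into a direction at least as costly as $y$. The full proof is in Appendix \ref{app:lower}.
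\end{proof}

A policy is \emph{online} if its choice in round $t$ does not depend on later action sets. Such a policy cannot do without an input like $B$.

\begin{theorem}\label{thm:frontier}
Let $d=3$, $s=L=\kappa=1$, $T=4n$ and $\sqrt n\le B\le R\le n$. There are an easy sequence with $\Phi\le4B$ and a hard sequence with $\Phi\le7R$ such that the following holds for all $\Lambda\ge1$. If an online policy has worst-case expected regret at most $\Lambda B$ on the easy sequence, then its worst-case expected regret on the hard sequence is at least
\[
\frac1{192\Lambda}\min\Big\{\frac{R^2}B,\ \sqrt{nR}\Big\}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
The sequences agree for $3n$ rounds, during which a thin ellipsoid offers information about $e_3$ at a cost. Only the hard sequence then poses a decision that depends on this information, and it offers no further way to measure $e_3$. The full proof is in Appendix \ref{app:frontier}.
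\end{proof}

For example, require regret $\tilde O(\sqrt T)$ on all sequences that permit it. For $\frac12\le\alpha\le1$, the best exponent that can then be guaranteed on sequences of minimax regret $\tilde O(T^\alpha)$ is exactly
\[
\min\Big\{2\alpha-\frac12,\ \frac{1+\alpha}2\Big\}.
\]
The two branches meet at $\alpha=2/3$, where the exponent is $5/6$.

\section{EXAMPLES}\label{sec:examples}

For a fixed set $\A$ of diameter $D>0$, the quantity $\Phi$ is governed by the shape of its caps. For a unit vector $u$ and $0<\epsilon\le D$, define the \emph{length} and the \emph{thickness}
\[
\ell(u,\epsilon)=\diam\{a\in\conv\A:\Delta(a,u)\le\epsilon\},\qquad
\gamma(u,\epsilon)=\min_{\|z\|=1}\max_{a\in\A}\frac{|\ip az|}{\sqrt{1+\Delta(a,u)/\epsilon}}.
\]

\begin{theorem}\label{thm:fixed}
Let $\A_t=\A$ for all $t$, and put $\Psi=\sup_{u,\epsilon}\min\{\epsilon T,\ \sqrt T\,\ell(u,\epsilon)/\gamma(u,\epsilon)\}$. Then $\Phi\le2\Psi$. If $s\le d-2$, then also $\Phi\ge\Psi/5$, and so $\Phi=O(\sqrt T)$ if and only if $\ell/\gamma$ is bounded.
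\end{theorem}

\begin{corollary}\label{cor:rates}
Let $s\le d-2$, and let $\A$ be a set with at least two points that does not depend on $T$. With constants depending on $\A$:
\begin{itemize}
\item[(a)] If $\A$ does not span $\mathbb R^d$, then $\Phi\asymp T$.
\item[(b)] If $\A$ spans $\mathbb R^d$, then $\sqrt T\lesssim\Phi\lesssim T^{2/3}$.
\item[(c)] If $\A$ is finite and spans $\mathbb R^d$, then $\Phi\asymp T^{2/3}$.
\item[(d)] If $\A$ is a centered $\ell_p$ ball, then $\Phi\asymp\sqrt T$ for $1<p\le2$, and $\Phi\asymp T^{(2p-2)/(3p-2)}$ for $2\le p<\infty$.
\end{itemize}
\end{corollary}

\begin{example}[The sets of Parulekar et al.]\label{ex:source}
Let $d=2$, $T\ge256$, $\alpha=T^{-1/4}$ and $u_x=(\cos x,\sin x)$. Suppose each $\A_t$ is $\{u_{\pi-\alpha},u_{2\alpha}\}$ or $\{u_{\pi-\alpha},u_{2\alpha},u_{\pi-3\alpha}\}$. Then $\frac14T^{3/4}\le\Phi\le4T^{3/4}$. Algorithm \ref{alg} with $B=T^{3/4}$ therefore matches the lower bound of \cite{PBGSS} up to logarithmic factors.
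\end{example}

These three statements are proved in Appendix \ref{app:examples}.

\appendix

\section{Notation and Basic Facts}

For $R>0$, call $(t,v,z)$ an \emph{$R$-witness} if $t\le T$, $v,z\in\Ball$, $\sP_t(v,z)\ge R$ and $\sJ_t(v,q(v,z))\ge R$. Thus $\Phi$ is the supremum of the $R$ that have a witness, or zero if there are none. Note that $q(v,z)\le\|z\|$. An \emph{action sequence} is any choice of $a_r\in\A_r$ for $r\le t$.

The following facts are immediate from the definitions and the sublinearity of $h_t$.

\begin{property}\label{prop}
For all $v,y\in\mathbb R^d$ and $a\in\A_t$:
\begin{itemize}
\item[(i)] $\Delta_t(a,v+y)+\Delta_t(a,v-y)=j_t(v,y)+2\Delta_t(a,v)$.
\item[(ii)] $j_t(v,y)=\max_{b,b'}\{\ip{b-b'}{y}-\Delta_t(b,v)-\Delta_t(b',v)\}$, where $b,b'$ range over $\A_t$ or over $\conv\A_t$.
\item[(iii)] $j_t(v,\cdot)$ is convex and even, $0\le j_t(v,y)\le j_t(0,y)\le\|y\|\diam\A_t$, and $\Delta_t(a,v)\le j_t(0,v)$.
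\item[(iv)] $\Delta_t(a,\cdot)$, $j_t$, $\sJ_t$ and $q$ are positively homogeneous of degree one, jointly in their arguments.
\end{itemize}
\end{property}

\begin{lemma}\label{lem:bulk}
If $(t,v,z)$ is an $R$-witness, every action sequence satisfies
\[
\sum_{r\le t}\ip{a_r}z^2\le1+\frac2R\sum_{r\le t}\Delta_r(a_r,v).
\]
\end{lemma}
\begin{proof}
Split the rounds into consecutive blocks, closing a block as soon as its sum of $\ip{a_r}z^2$ reaches $1$. Each term is at most $1$, so with $k$ closed blocks the left side is at most $2k+1$. Each closed block, completed by optimal actions in all other rounds, is feasible in the definition of $\sP_t(v,z)$. Its regret is therefore at least $R$, and $kR\le\sum_r\Delta_r(a_r,v)$.
\end{proof}

Fix a policy, and let $\mathbb P_\theta$ be the law of the first $t$ rounds. We use the divergence decomposition and Pinsker's inequality \cite[Chapters 14 and 15]{LS}:
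\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})=\tfrac12\E_\theta\sum_{r\le t}\ip{A_r}{\theta_{I_r}-\theta'_{I_r}}^2,\qquad\mathrm{TV}\le\sqrt{\mathrm{KL}/2}.
\end{equation}

\begin{lemma}\label{lem:test}
Suppose $\theta^\pm$ have reward vectors $c_\pm(v\pm y)$ with $c_\pm\ge c>0$, and $\mathrm{TV}(\mathbb P_{\theta^+},\mathbb P_{\theta^-})\le\frac12$. Then the expected regret on one of them is at least $\frac c4\sum_{r\le t}j_r(v,y)$.
\end{lemma}
\begin{proof}
By Property \ref{prop}(i), the two regrets of any action sequence add up to at least $c\sum_{r\le t}j_r(v,y)$. Integrate against the minimum of the two laws, which has mass at least $\frac12$.
\end{proof}

\section{Proof of the Regret Upper Bound (Theorem \ref{thm:upper})}\label{app:upper}

Write $v=\theta_\perp$. By \cite[Theorem 2]{APS}, for each $i$, with probability at least $1-\delta'$,
\[
\|\hat\theta_{i,t}-\theta_i\|_{V_{i,t}}\le1+\sqrt{\log\det V_{i,t}+2\log(1/\delta')}\quad\text{for all }t.
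\]
So with probability at least $1-\delta$ we have $\|\hat\theta_{i,t}-\theta_i\|^2_{V_{i,t}}\le\beta$ for all $i$ and all $t\le T$. We work on this event. The rest of the argument is deterministic.

Put $g_t=\|A_t\|^2_{V_{I_t,t}^{-1}}+1/T$. The product $\prod_i\det V_{i,t}$ starts at $1$ and never exceeds $(1+T)^{(L+1)d}$. In round $t$ it is multiplied by $1+\|A_t\|^2_{V_{I_t,t}^{-1}}$. Since $x\le2\log(1+x)$ on $[0,1]$, we get $\sum_{t\le T}g_t\le N$. There are also at most $N$ epochs. We will use that $N\ge8$ and $\log(1+W_T)\le N$.

If round $t$ lies in an epoch that began in round $\tau$, then $V_{i,t}\preceq2V_{i,\tau}$. Indeed, the eigenvalues of $V_{i,\tau}^{-1}V_{i,t}$ are all at least $1$ and have product at most $2$.

\subsection{Estimating the reward vector}

The next lemma is a perturbation argument in the style of Wedin \cite{Wed}. The expansion of $\theta_0$ in a well-conditioned basis of the protected space is also used in \cite{PBGSS}.

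\begin{lemma}\label{lem:pert}
Let $\hat v$ be the plug-in estimate built from any $\hat\theta_0,\dots,\hat\theta_L$. For some $i$, the vector $z=18\kappa\sqrt{L+1}\,(\hat\theta_i-\theta_i)$ satisfies $2\|\hat v-v\|\le q(v,z)$.
\end{lemma}
\begin{proof}
Projecting onto $\Ball$ cannot increase the distance to $v$, so we ignore that step. Let $F$ have columns $\hat\theta_i-\theta_i$ for $0\le i\le L$, let $\phi$ be its operator norm, and let $\sigma=\sigma_s(\Theta)$. We first show that
\begin{equation}\label{eq:crude}
\|\hat v-v\|\le9\kappa\phi .
\end{equation}
If $\phi\ge\sigma/4$, then $\|\theta_0\|\le4\kappa\phi$, and $\|\hat v-v\|\le2\|\theta_0\|+\phi\le9\kappa\phi$.

Suppose $\phi<\sigma/4$. Let $U\in\mathbb R^{L\times s}$ hold the top $s$ right singular vectors of $\hat\Theta$, and let $\hat P$ project onto the range of $\hat\Theta U$. By Weyl's inequality, $\sigma_s(\hat\Theta U)\ge3\sigma/4$ and $\sigma_s(\Theta U)\ge\sigma/2$. So the columns of $\Theta U$ span the protected space, and $\theta_0=v+\Theta Ux$ with $\|x\|\le2\kappa$. Put $b=(1,-Ux)\in\mathbb R^{L+1}$, so that $\|b\|\le3\kappa$. Then $\hat\theta_0=v+\hat\Theta Ux+Fb$, and hence
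\[
\hat v-v=(I-\hat P)Fb-\hat Pv.
\]
Write $v=\|v\|u$ with $u$ a unit vector orthogonal to the protected space. Since $\Theta^\top u=0$ and $\|v\|\le\kappa\sigma$,
\[
\|\hat Pu\|\le\frac4{3\sigma}\|(\hat\Theta U)^\top u\|\le\frac4{3\sigma}\|F^\top u\|,\qquad\|\hat Pv\|\le\tfrac43\kappa\|F^\top u\|.
\]
Together with $\|Fb\|\le3\kappa\phi$, this proves \eqref{eq:crude}.

If $s\le d-2$ or $\|v\|\le4\kappa\phi$, choose the longest column of $F$. Then $\|z\|\ge18\kappa\phi$, so $q(v,z)=\|z\|$, and \eqref{eq:crude} gives the claim.

Otherwise $s=d-1$ and $\|v\|>4\kappa\phi$, which forces $\phi<\sigma/4$. Write $I-\hat P=\hat u\hat u^\top$ with $\ip{\hat u}u\ge0$. Then $\|\hat u-u\|\le\sqrt2\|\hat Pu\|$, so
\[
|\ip{\hat u}{Fb}|\le3\kappa\|F^\top u\|+\sqrt2\cdot\frac4{3\sigma}\|F^\top u\|\cdot3\kappa\phi\le(3+\sqrt2)\kappa\|F^\top u\|.
\]
Hence $\|\hat v-v\|\le9\kappa\|F^\top u\|$. Choose the column whose inner product with $u$ is largest in absolute value. Then $q(v,z)\ge|\ip uz|\ge18\kappa\|F^\top u\|$.
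\end{proof}

Apply the lemma at the start of each epoch. This gives the epoch an index $i$ and a vector $z$ such that, in all of its rounds $t$,
\begin{equation}\label{eq:epoch}
2\|\hat v_t-v\|\le q(v,z),\qquad\|z\|^2_{V_{i,t}}\le K.
\end{equation}
Define $\varepsilon_t=j_t(v,2(\hat v_t-v))$ and $E=\sum_{t\le T}\varepsilon_t$.

\begin{lemma}\label{lem:gaps}
For $a\in\A_t$, we have $\Delta_t(a,v)\le2\Delta_t(a,\hat v_t)+\varepsilon_t$ and $\Delta_t(a,\hat v_t)\le2\Delta_t(a,v)+\varepsilon_t$.
\end{lemma}
\begin{proof}
The function $f(x)=\Delta_t(a,v+2x(\hat v_t-v))$ is convex and nonnegative. Property \ref{prop}(i) gives $f(\pm1)\le2f(0)+\varepsilon_t$. Substitute this into $f(0)\le\frac23f(\frac12)+\frac13f(-1)$ and into $f(\frac12)\le\frac12f(0)+\frac12f(1)$.
\end{proof}

\subsection{The information collected}

\begin{lemma}\label{lem:cover}
In every round, $\Delta_t(A_t,\hat v_t)\le B_tg_t$. Moreover, for all $t$, $i$, $z$ and every action sequence,
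\begin{equation}\label{eq:cover}
\sum_{r\le t}\ip{a_r}z^2\le2d\,\|z\|^2_{V_{i,t}}\Big(N+\sum_{r\le t}\frac{\Delta_r(a_r,\hat v_r)}{B_r}\Big).
\end{equation}
\end{lemma}
\begin{proof}
We claim that for all $a\in\A_t$ and all $i$,
\begin{equation}\label{eq:select}
\ip{A_t}{\hat v_t}+B_tg_t\ge\ip a{\hat v_t}+\frac{B_t}{2d}\|a\|^2_{V_{i,t}^{-1}}.
\end{equation}
Choose $f=\pm V_{i,t}^{-1/2}e_k$ to maximize $x=\ip af$. Then $0\le x\le1$ and $x^2\ge\|a\|^2_{V_{i,t}^{-1}}/d$. If $x<1/T$, the claim follows by comparing $A_t$ with the candidate that maximizes $\ip\cdot{\hat v_t}$.

Otherwise there is $\mu=2^{-m}\in(x/2,x]$ with $0\le m\le\lceil\log_2T\rceil$. Let $b\in\mathcal C_t$ be the maximizer of $\ip\cdot{\hat v_t+2\mu B_tf}$. Since $\|b\|^2_{V_{i,t}^{-1}}\ge\ip bf^2\ge2\mu\ip bf-\mu^2$, the pair $(b,i)$ has score at least
\[
\ip a{\hat v_t}+B_t(2\mu x-\mu^2)\ge\ip a{\hat v_t}+\tfrac34B_tx^2.
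\]
This proves \eqref{eq:select}.

Taking $a$ optimal for $\hat v_t$ gives the first statement. Rearranging \eqref{eq:select} in round $r$ gives
\[
\|a_r\|^2_{V_{i,r}^{-1}}\le2d\big(g_r+\Delta_r(a_r,\hat v_r)/B_r\big).
\]
Since $V_{i,r}\preceq V_{i,t}$, we also have $\ip{a_r}z^2\le\|z\|^2_{V_{i,t}}\|a_r\|^2_{V_{i,r}^{-1}}$. Summing over $r\le t$ gives \eqref{eq:cover}.
\end{proof}

\begin{lemma}\label{lem:surcharge}
Let $Q=\max_tW_t/\lambda_t$, and let $S$ be as in Remark \ref{rem:learn}. Then $Q\le3\sqrt{dN}\,S$ and $S\le d\,\Phi$. In particular, $Q\le M\Phi$.
\end{lemma}
\begin{proof}
For $r\le t$ we have $\Delta_r(a,\hat v_r)\le w_r$. We also have $B_r\ge(1+W_r)/\lambda_t$, because $B\ge1$ and $1\le\lambda_r\le\lambda_t$. The sum on the right of \eqref{eq:cover} is therefore at most $\lambda_t\log(1+W_t)\le\lambda_tN$. Apply \eqref{eq:cover} to an index $i$ and a unit vector $z$ with $\|z\|^2_{V_{i,t}}=\lambda_t$. This gives $G_t\le4dN\lambda_t^2$, and the first claim follows.

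Next take a unit vector attaining $G_t$, and divide it by $\sqrt{1+G_t}$ to obtain $z$. Every action sequence has $\sum_{r\le t}\ip{a_r}z^2<1$, so $\sP_t(0,z)=\infty$. Hence $\Phi\ge\sJ_t(0,\|z\|)$. Averaging over $y=\|z\|e_k$ for $k\le d$ shows that $\sJ_t(0,\|z\|)\ge\|z\|W_t/d$.
\end{proof}

\subsection{Summing the regret}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Lemmas \ref{lem:gaps} and \ref{lem:cover} give
\begin{equation}\label{eq:reg}
\Reg\le2\sum_{t\le T}B_tg_t+E\le2N(B+Q)+E .
\end{equation}
We bound $E$ in two ways.

\emph{First bound.} Fix an epoch with last round $t$, and take $i$ and $z$ from \eqref{eq:epoch}. The estimate is constant during the epoch and each $j_r$ is nonnegative. So the epoch contributes at most $\sJ_t(v,q(v,z))$ to $E$. By \eqref{eq:cover}, Lemma \ref{lem:gaps} and $B_r\ge B$, every action sequence satisfies
\[
\sum_{r\le t}\ip{a_r}z^2\le2dK\Big(N+\frac EB+\frac2B\sum_{r\le t}\Delta_r(a_r,v)\Big).
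\]
Define $\rho$ by
\[
\frac1\rho=2\sqrt{dK(N+E/B)}+\frac{8dK\Phi}B.
\]
Since $\|z\|\le\sqrt K$, both $\rho v$ and $\rho z$ lie in $\Ball$. Multiplying the previous inequality by $\rho^2$ gives
\[
\sum_{r\le t}\ip{a_r}{\rho z}^2\le\frac12+\frac{4dK\rho}B\sum_{r\le t}\Delta_r(a_r,\rho v).
\]
Hence $\sP_t(\rho v,\rho z)\ge B/(8dK\rho)>\Phi$. By the definition of $\Phi$ and homogeneity,
\[
\rho\,\sJ_t(v,q(v,z))=\sJ_t(\rho v,q(\rho v,\rho z))\le\Phi.
\]
Sum over the at most $N$ epochs and write $Y=dKN^2\Phi^2/B$. We obtain
\[
E\le\frac{N\Phi}\rho=2\sqrt{Y(NB+E)}+\frac{8Y}N\le3Y+\frac{NB+E}2 .
\]
Thus $E\le NB+6Y$.

\emph{Second bound.} By \eqref{eq:epoch}, in every round $2\|\hat v_t-v\|\le\|z\|\le\sqrt{K/\lambda_t}$. Property \ref{prop}(iii) then gives $\varepsilon_t\le w_t\sqrt{K/\lambda_t}$. Omitting rounds with $w_t=0$,
\begin{equation}\label{eq:E2}
E\le\sqrt{KQ}\sum_{t\le T}\frac{w_t}{\sqrt{W_t}}\le2\sqrt{KQW_T}\le3\sqrt{dKQT}.
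\end{equation}

Inserting both bounds and $Q\le M\Phi$ into \eqref{eq:reg} proves the displayed bound. For the $\tilde O$ form, note that $\Phi\le B+\Phi^2/B$ and $\Phi\le\sqrt{2T\Phi}$.
\end{proof}

For the upper bound in Theorem \ref{thm:main}, take $\delta=1/(2T)$ and $B=1+\sqrt{dKN}\,\Phi$. Since $\Reg\le2T$ always, the expected regret is at most $1+3N+(9N\sqrt{dKN}+2NM)\Phi$. This has the stated order.

\section{Proof of the Regret Lower Bound (Theorem \ref{thm:lower})}\label{app:lower}

Fix a policy with worst-case expected regret $U$, and an $R$-witness $(t,v,z)$. It suffices to show that $U\ge R/170$. Note that $z\ne0$. Write $J(v,y)=\sum_{r\le t}j_r(v,y)$. In all instances below, $\theta_{s+1}=\dots=\theta_L=0$.

\begin{lemma}\label{lem:diag}
Let $x\neq0$ and $y$ lie in a subspace of dimension at least two, with $\|y\|\le c\|x\|$. For any $v'$ there is $n\perp x$ in that subspace with $\|n\|=\|x\|$ and $J(v',c(x+n))\ge J(v',y)$.
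\end{lemma}
\begin{proof}
Choose $n\perp x$ of length $\|x\|$ in the subspace so that $y\in\mathrm{span}(x,n)$. Then $y$ lies in the square with vertices $c(\pm x\pm n)$. The convex function $J(v',\cdot)$ attains its maximum over the square at a vertex. It is even, so after replacing $n$ by $-n$ if necessary, that vertex can be taken to be $c(x+n)$.
\end{proof}

\textbf{Case 1: $\|v\|<24\|z\|$.} Let $X=\sJ_t(0,\|z\|)$. By Property \ref{prop}(iii), $X\ge R$, and every action sequence has $\sum_{r\le t}\Delta_r(a_r,v)\le J(0,v)\le24X$. Lemma \ref{lem:bulk} then gives $\sum_{r\le t}\ip{a_r}z^2\le49X/R$ for every action sequence.

By Lemma \ref{lem:diag} there is $n\perp z$ with $\|n\|=\|z\|$ and $J(0,z+n)\ge X$. Take orthonormal $\theta_1,\dots,\theta_s$, with $\theta_1$ parallel to $z-n$ and the others orthogonal to $z$ and $n$. Let $\theta_0^\pm=\pm\rho z$ with $\rho=\frac1{14}\sqrt{R/X}$. Both instances lie in $\mathcal H$, and their reward vectors are $\pm\frac\rho2(z+n)$.

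By \eqref{eq:KL} their divergence is at most $2\rho^2\cdot49X/R=\frac12$, so their total variation distance is at most $\frac12$. Lemma \ref{lem:test} gives
\[
U\ge\frac{\rho X}8=\frac{\sqrt{RX}}{112}\ge\frac R{112}.
\]

\textbf{Preparation for the other cases.} From now on $\|v\|\ge24\|z\|$. Put $u=v/\|v\|$ and $m=3\|v\|$, and write $z=\zeta u+z'$ with $z'\perp u$.

Take $y_0$ with $\|y_0\|\le q(v,z)$ and $J(v,y_0)\ge R$, and write $y_0=\frac12(y+\nu u)$ with $y\perp u$. Since $|\nu|\le2\|z\|<\|v\|$, homogeneity of $h_r$ gives $J(v,\nu u)=0$. By convexity,
\[
J(v,y)\ge2R,\qquad 0<\|y\|\le2q(v,z).
\]
In each remaining case we construct a base tuple $\theta$. It has $\theta_0=v$, and $\theta_1,\dots,\theta_s$ have length $m$ and are orthogonal to each other and to $v$. We then perturb it to obtain two tuples $\theta^\pm$.

\textbf{Case 2: $q(v,z)\le2|\zeta|$.} This always holds if $s=d-1$. We have $0<\|y\|\le4|\zeta|$. Let $\theta_1=my/\|y\|$ and $v^\pm=v\pm y$. Then
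\[
|\ip z{v^\pm}|\ge|\zeta|\,(\|v\|-4\|z\|)\ge\tfrac12|\zeta|\,\|v\|.
\]
So $\tau_\pm=-\ip{\theta_1}{v^\pm}/\ip z{v^\pm}$ satisfies $|\tau_\pm|\le24$. Keep $\theta_2,\dots,\theta_s$, and set
\[
\theta_1^\pm=\theta_1+\tau_\pm z,\qquad\theta_0^\pm=v^\pm\mp\frac{\|y\|}m\theta_1^\pm=v\mp\frac{\|y\|}m\tau_\pm z .
\]
All protected vectors of $\theta^\pm$ are orthogonal to $v^\pm$, and $\theta_0^\pm-v^\pm$ lies in their span. The reward vectors are therefore exactly $v\pm y$. Note also that $\|y\|/m\le1$.

\textbf{Case 3: $q(v,z)>2|\zeta|$.} Now $s\le d-2$ and $q(v,z)=\|z\|$. So $\|z'\|\ge\frac{\sqrt3}2\|z\|$ and $\|y\|\le3\|z'\|$. By Lemma \ref{lem:diag} in $u^\perp$, we may replace $y$ by $3(z'+n)$, where $n\perp u,z'$ and $\|n\|=\|z'\|$, and still have $J(v,y)\ge2R$.

Take $\theta_1$ parallel to $z'-n$, and $\theta_2,\dots,\theta_s$ orthogonal to $u$, $z'$ and $n$. The component of $z$ orthogonal to the protected space is then $\zeta u+y/6$. Keep the protected vectors and set
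\[
\theta_0^\pm=v\pm6c_\pm z,\qquad c_\pm=\big(1\mp6\zeta/\|v\|\big)^{-1}\in\big[\tfrac45,\tfrac43\big].
\]
The reward vectors are $v\pm6c_\pm\zeta u\pm c_\pm y=c_\pm(v\pm y)$.

\textbf{Conclusion of Cases 2 and 3.} Only $\theta_0$ and $\theta_1$ are perturbed, each by a multiple of $z$ with coefficient at most $24$ in absolute value. So in all three tuples the rank is $s$, the target has norm at most $2\|v\|$, and $\sigma_s\ge m-\|v\|=2\|v\|$. Every vector has norm at most $4$. Multiplying all vectors by $\rho=1/68$ gives three instances in $\mathcal H$.

If $U>\rho R/2$ we are done. Otherwise, under the scaled base instance, $\E\sum_{r\le t}\Delta_r(A_r,v)\le U/\rho\le R/2$. Lemma \ref{lem:bulk} gives $\E\sum_{r\le t}\ip{A_r}z^2\le2$. By \eqref{eq:KL}, the divergence from the base instance to either alternative is at most $(24\rho)^2\le\frac18$.

Each alternative is thus within total variation distance $\frac14$ of the base, and they are within $\frac12$ of each other. Lemma \ref{lem:test} with $c=\frac45\rho$ gives $U\ge\frac\rho5\cdot2R=R/170$. \qed

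\section{Proof of the Online Lower Bound (Theorem \ref{thm:frontier})}\label{app:frontier}

Put $F=\min\{R^2/B,\sqrt{nR}\}\le n$, and define
\[
\eta=\max\Big\{\frac Fn,\sqrt{\frac Bn}\Big\},\qquad\mu=\frac F{n\eta},\qquad D=\frac B{n\eta^2},\qquad D_0=\frac1{\eta^2\sqrt n}.
\]
Then $\eta\le1$, $\mu\le1$ and $D_0\le D\le1$. We will use
\begin{equation}\label{eq:par}
\frac D{D_0}=\frac B{\sqrt n},\qquad\frac D{D_0^2}=B\eta^2,\qquad FB\le R^2,\qquad F\eta\le R.
\end{equation}
The last inequality holds because $F^2/n\le R$ and $F^2B/n\le FB\le R^2$.

Let $\Gamma=\mathrm{diag}(D,D,D_0)$ and $\Gamma'=\mu\,\mathrm{diag}(\eta,1,0)$. Each sequence consists of four blocks of $n$ rounds, with the following sets:
\[
\text{easy: }\ \{e_1\},\ \{e_2\},\ \Gamma\mathcal B_2^3,\ \{0\};\qquad\qquad\text{hard: }\ \{e_1\},\ \{e_2\},\ \Gamma\mathcal B_2^3,\ \Gamma'\mathcal B_2^3 .
\]

\textbf{Bounding $\Phi$.} On $\Gamma\mathcal B_2^3$ the support function is $\|\Gamma v\|$. The inequality $\|x+x'\|+\|x-x'\|\le2\sqrt{\|x\|^2+\|x'\|^2}$ gives
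\begin{equation}\label{eq:ell}
j(v,y)\le\min\big\{2\|\Gamma y\|,\ \|\Gamma y\|^2/\|\Gamma v\|\big\},
\end{equation}
and the same holds for $\Gamma'$.

Let $(t,v,z)$ be an $X$-witness. Singletons contribute nothing to the stake, so $t>2n$. Put $m=\min\{t-2n,n\}$ and $b=\|(v_1,v_2)\|$. Then $\|\Gamma v\|\ge Db$ and $\|\Gamma'v\|\ge\mu\eta b$.

In the third block, one of the actions $\pm D_0e_3$ has gap $\|\Gamma v\|-D_0|v_3|\le Db$. Apply Lemma \ref{lem:bulk} to the sequence that plays this action in the third block and optimal actions elsewhere:
\[
mD_0^2\|z\|^2\le n(z_1^2+z_2^2)+mD_0^2z_3^2\le1+\frac{2mDb}X.
\]
The fourth block contributes to the stake only in the hard sequence, and only when $m=n$.
\begin{itemize}
\item If $mDb\le X$, then $\|z\|\le\sqrt3/(D_0\sqrt m)$. By \eqref{eq:par} and \eqref{eq:ell}, the third block contributes at most $2mD\|z\|\le2\sqrt3B$. The fourth contributes at most $2n\mu\|z\|\le2\sqrt3F\eta\le2\sqrt3R$.
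\item If $mDb>X$, then $\|z\|^2\le3Db/(D_0^2X)$. The third block contributes at most $nD\|z\|^2/b\le3B^2/X$. The fourth contributes at most $n\mu\|z\|^2/(\eta b)\le3FB/X\le3R^2/X$.
\end{itemize}
The stake is at least $X$. Hence $X\le4B$ for the easy sequence and $X\le7R$ for the hard one.

\textbf{Bounding the regret.} Let $\theta_1=(e_2-e_3)/\sqrt2$. The base instance has $\theta_0=e_1/2$. The alternatives have $\theta_0^\pm=e_1/2\pm\zeta e_3$, where $\zeta=\eta/(4\sqrt\Lambda)$. All three lie in $\mathcal H$. Their reward vectors are $v=e_1/2$ and $v\pm y$, where $y=\zeta(e_2+e_3)/2$.

In the third block an action $a=\Gamma x$ with $\|x\|\le1$ has gap $\Delta(a,v)=D(1-x_1)/2$. Therefore
\[
\ip a{e_3}^2=D_0^2x_3^2\le2D_0^2(1-x_1)=\frac{4\Delta(a,v)}{B\eta^2}.
\]
All actions in the other blocks are orthogonal to $e_3$.

An online policy behaves identically on the two sequences for $3n$ rounds. So on the hard sequence too, its expected regret in the third block under the base instance is at most $\Lambda B$. By \eqref{eq:KL}, the divergence from the base instance to either alternative over all $T$ rounds is at most $\frac12\zeta^2\cdot4\Lambda/\eta^2=\frac18$. The two alternatives are therefore within total variation distance $\frac12$.

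In each round of the fourth block,
\[
j(v,y)=\mu\big(\sqrt{\eta^2+\zeta^2}-\eta\big)\ge\frac{\mu\zeta^2}{3\eta}=\frac F{48\Lambda n}.
\]
Lemma \ref{lem:test} with $c=1$ gives expected regret at least $F/(192\Lambda)$. \qed

\section{Proofs for the Examples}\label{app:examples}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
\emph{Upper bound.} Let $(t,v,z)$ be an $R$-witness. Write $v=\rho u$ with $\|u\|=1$ and $0\le\rho\le1$, and put $\epsilon=\min\{D,R/(2t\rho)\}$. Lemma \ref{lem:bulk}, applied to a constant sequence, gives $t\ip az^2\le1+\Delta(a,u)/\epsilon$ for all $a\in\A$. Hence $\gamma\|z\|\le t^{-1/2}$. It remains to show that $R\le2T\epsilon$ and $R\le2t\|z\|\ell$.

If $\epsilon=D$, then $\ell=D$, and both follow from $R\le t\|z\|D$. Otherwise $R=2t\rho\epsilon\le2T\epsilon$. Contracting $a,b\in\conv\A$ toward an optimal action shows that
\[
\|a-b\|\le\ell\,\big(1+(\Delta(a,u)+\Delta(b,u))/\epsilon\big).
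\]
If $\|z\|\ell\le\rho\epsilon$, then Property \ref{prop}(ii) bounds the stake by $t\rho\epsilon=R/2$, a contradiction. So $R=2t\rho\epsilon\le2t\|z\|\ell$.

\emph{Lower bound.} Fix $u$ and $\epsilon\le D$. The cap either is all of $\conv\A$ or has height $\epsilon$, so $\ell\ge\epsilon$. With $\eta=3\epsilon/\ell\le3$, Property \ref{prop}(ii) gives $\sJ_T(u,\eta)\ge T(\eta\ell-2\epsilon)=T\epsilon$.

Let $z_0$ be a unit vector attaining $\gamma$. Put $\rho=\min\{\frac13,(\eta\gamma\sqrt{2T})^{-1}\}$, $v=\rho u$ and $z=\rho\eta z_0$. Every action sequence satisfies
\[
\sum_{r\le T}\ip{a_r}z^2\le\rho^2\eta^2\gamma^2\Big(T+\sum_{r\le T}\frac{\Delta(a_r,v)}{\rho\epsilon}\Big)\le\frac12+\frac{\sum_{r\le T}\Delta(a_r,v)}{2\rho\epsilon T}.
\]
Both the price and the stake are therefore at least $\rho\epsilon T=\min\{\epsilon T/3,\ \sqrt T\ell/(3\sqrt2\gamma)\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
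(a) Here $\gamma=0$, so $\Psi=DT$.

(b) Taking $\epsilon=D$ gives $\Psi\ge D\sqrt T$. Since $\A$ spans and $\Delta\le D$, we have $\gamma\gtrsim\sqrt\epsilon$ uniformly in $u$. Hence $\Psi\lesssim\sup_\epsilon\min\{\epsilon T,\sqrt{T/\epsilon}\}\le T^{2/3}$.

(c) Let $u$ expose an edge $[a,b]$ of $\conv\A$, so that $\ell\ge\|a-b\|$. Since $d\ge3$, some unit vector is orthogonal to $a$ and $b$. Actions off the edge have gaps bounded away from zero, so $\gamma\lesssim\sqrt\epsilon$. Take $\epsilon\asymp T^{-1/3}$.

(d) The radius affects only constants, so we compute with radius one. The modulus of convexity of $\ell_p$ is at least $c_px^{\max\{p,2\}}$ \cite{Han}. The midpoint of two points in a cap has $\ell_p$ norm at least $1-\epsilon/h(u)$, so $\ell\lesssim\epsilon^{1/\max\{p,2\}}$ uniformly in $u$. Together with $\gamma\gtrsim\sqrt\epsilon$ and (b), this settles $p\le2$. For $p\ge2$ it gives $\ell/\gamma\lesssim\epsilon^{1/p-1/2}$.

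For the reverse inequality take $u=(e_1+e_2)/\sqrt2$, with optimal action $a^*$. For $0\le x\le1$ the points $(1-x)a^*\pm x^{1/p}e_3$ lie in the ball, so $\ell\gtrsim\epsilon^{1/p}$. By H\"older's inequality every action has $a_1^2+a_2^2\le2^{1-2/p}=h(u)^2$. With $z=(e_1-e_2)/\sqrt2$ this gives
\[
\ip az^2\le h(u)^2-\ip au^2\le2h(u)\Delta(a,u),
\]
so $\gamma\lesssim\sqrt\epsilon$. The two terms in $\Psi$ balance at $\epsilon\asymp T^{-p/(3p-2)}$.
\end{proof}

\begin{proof}[Proof for Example \ref{ex:source}]
Take $v=0$ and $z=\alpha e_2/4$. Every action has $|\ip a{e_2}|\le3\alpha$, so every action sequence has $\sum_r\ip{a_r}z^2\le9/16$, and the price is infinite. Each set has width at least $1$ along $e_1$. The stake is therefore at least $T\alpha/4=T^{3/4}/4$.

Conversely, let $(t,v,z)$ be an $R$-witness. Choose $a_r,b_r\in\A_r$ attaining the stake in Property \ref{prop}(ii). Let $k$ count the rounds with $a_r\neq b_r$, and let $\Sigma=\sum_{r\le t}(\Delta_r(a_r,v)+\Delta_r(b_r,v))$. Then $R+\Sigma\le2k\|z\|$.

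Two distinct actions have $|\det(a,b)|\ge\sin2\alpha\ge\alpha$, and hence $\ip az^2+\ip bz^2\ge\alpha^2\|z\|^2/2$. Applying Lemma \ref{lem:bulk} to both sequences,
\[
\frac{k\alpha^2\|z\|^2}2\le\frac{2(R+\Sigma)}R\le\frac{4k\|z\|}R .
\]
So $R\le\min\{8/(\alpha^2\|z\|),\ 2T\|z\|\}\le4\sqrt T/\alpha=4T^{3/4}$.
\end{proof}

\end{document}
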